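\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\sep}{\mathsf s}
\newcommand{\prm}{\mathsf p}

\begin{document}

\title{A Tight Length-Free Rate for Whole-Page Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the items on a page interact mostly with their neighbors, a longer page should not need more rounds of training. Whole-page policy improvement, an instance of policy mirror descent, is known to approach the best page, but its guarantee requires a number of rounds that grows with the page length. We determine how fast its exact update converges uniformly over all lengths. Suppose that interactions and placement constraints have range $w$, and that the initial generator gives the best page log-probability at least $-h$ per position. Once $hw$ exceeds an absolute constant, the worst-case loss per position after $K$ rounds at temperature $\tau$ is $\Theta(\min\{1,\,h\tau/K+hw/\log(2+\tau)\})$. The best temperature schedule attains $\Theta(\min\{1,\,hw/\log(2+K)\})$. Loss $\varepsilon$ is therefore reachable in a number of rounds independent of the length, and that number is $\exp(\Theta(hw/\varepsilon))$. Soft targets are essential: policy iteration, their zero-temperature limit, needs linearly many rounds even with four candidates per position. The exponential cost comes from completing the entire page with the updated generator. Using it for only the next block of positions gives loss $16w/K$.
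\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Feeds and storefronts fill long pages whose items affect one another.
Many of these effects are local: an item is redundant with those just above it, and a spacing rule involves a few consecutive positions.
A training method suited to such pages should improve all parts of the page at once.

Qiu et al.~\cite{qiu} train a page generator by \emph{whole-page policy improvement}.
In each round, the current generator completes the page after each candidate, and the completed pages' scores reweight the candidates at a temperature $\tau$.
They observe gains at every tested page length $L$ and prove that exact updates converge.
Their bound on the loss per position, however, contains a term of order $L/K$ after $K$ rounds.
It becomes informative only when $K>L$, at which point backward induction would already have solved the problem.
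The bound is also best at $\tau=0$, so it does not explain why targets should be soft.

We ask what the update achieves in $K$ rounds when the page may be arbitrarily long, and we answer up to absolute constants.
At high temperature, the generators follow a Gibbs annealing path, with a number of steps that does not depend on $L$.
This lasts until the accumulated step size is of order $\log\tau$.
After that, one update can overshoot and suppress the best items for many rounds, and further overshoots can keep them suppressed.
Table~\ref{tab:rates} summarizes the resulting rates.
Our contributions are:
\begin{itemize}[leftmargin=*]
\item We prove a length-free guarantee for the unmodified exact update. Only the initial generator has to mix, and an item's score may depend on the entire prefix.
\item We prove a lower bound that matches it in the number of rounds, the temperature, the interaction range and the quality of the initial generator. No temperature schedule improves on the rate $1/\log K$.
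\item We show that soft targets beat policy iteration by a factor of order $L$ in rounds, and that limiting the updated generator's part of each completion removes the exponential cost.
\end{itemize}

\begin{table}[t]
\caption{Worst-case loss per position after $K$ rounds, over all page lengths. All entries are capped at 1.}\label{tab:rates}
\small
\begin{tabular}{ll}
\toprule
Update & Loss \\
\midrule
Fixed temperature $\tau$ & $\Theta\big(h\tau/K+hw/\log(2+\tau)\big)$\\
Best temperature schedule & $\Theta\big(hw/\log(2+K)\big)$\\
Hard targets & $\Theta(1)$\\
Hard targets, limited refresh & at most $16w/K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Whole-page generation.}
Wang et al.~\cite{wang} optimize the presentation of a page jointly, and Seq2Slate~\cite{bello} generates a ranking item by item.
LOLS~\cite{chang} trains structured predictors by completing one-step deviations.
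The update we study is that of Qiu et al.~\cite{qiu}; we determine its rate uniformly in the page length.

\paragraph{Policy mirror descent.}
The same update is the tabular natural policy gradient~\cite{agarwal,xiao}.
In discounted problems, its optimal rate is that of policy iteration and is attained with large steps~\cite{johnson}.
Barua and Khodadadian prove a finite-horizon bound that is quadratic in the horizon~\cite{barua1}, and a matching lower bound at a particular step size~\cite{barua2}.
Horizon-independent guarantees are available when every policy mixes~\cite{evendar,arda}.
This fails for pages, because a deterministic generator can remember its first item forever.
Lee and Ryu~\cite{lee} remove that assumption in the average-reward setting by clipping probabilities, with constants that depend on the clipping level and the instance; we leave the update unchanged and obtain tight bounds over a class of instances.
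Lower bounds for deterministic policy iteration~\cite{hansen,zhong} concern reaching an optimal policy; ours gives a constant loss per position on pages where soft updates need constantly many rounds.

\paragraph{Annealing and truncated horizons.}
M\"uller and Cayci~\cite{muller} identify the continuous-time natural gradient flow with the path of entropy-regularized optima.
We control its discretization uniformly in the horizon and find where that control ends.
Our coupling adapts standard arguments for one-dimensional Gibbs measures~\cite{ruelle,bressaud}.
The logarithm resembles the cooling law of simulated annealing~\cite{hajek}, although here every expectation is exact.
The limited refresh in \S\ref{sec:refresh} combines truncated-horizon policy search~\cite{sun} with block decomposition~\cite{baker}.

\section{Methodology}\label{sec:method}

We define the update and the class of pages, state the rate, and then describe the two properties that produce it.

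\subsection{Problem formulation}

We fix one request.
A partial page $s$ is a sequence of $|s|\le L$ items, $sa$ appends item $a$, and $x_{1:t}$ is the length-$t$ prefix of a complete page $x$.
Each incomplete $s$ has a finite nonempty set $\mathcal A(s)$ of legal candidates.
A generator $\pi$ draws the next item from $\pi(\cdot\mid s)$.
Page $x$ has score $r(x)$, the best score is $r^*$, and $J(\pi)$ is the expected score under $\pi$.

Let $V_k(s)$ be the expected page score when $\pi_k$ completes $s$.
The exact update at temperature $\tau_k>0$ sets, at every incomplete partial page,
\begin{equation}\label{eq:update}
\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(V_k(sa)/\tau_k\big).
\end{equation}
Qiu et al.~\cite{qiu} prove that $J(\pi_{k+1})\ge J(\pi_k)$ at every temperature, and we use this fact throughout.
For a fixed temperature, an optimal page $x^*$ and score range $R$, they also prove
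\begin{equation}\label{eq:old}
r^*-J(\pi_K)\le\frac{\tau\log(1/\pi_0(x^*))+LR}{K}.
\end{equation}
When every position contributes to the score, $R$ is of order $L$.

\subsection{Pages with local interactions}

A \emph{constraint state} $\sigma(s)$ is a summary of $s$ that determines $|s|$, $\mathcal A(s)$ and $\pi_0(\cdot\mid s)$, and that determines $\sigma(sa)$ together with $a$.
We write $s\sim_m s'$ if $s$ and $s'$ arise by appending the same $m\ge0$ items to two partial pages with equal constraint states.

\begin{definition}[Local instances]\label{def:class}
Let $h\ge1$ and let $w\ge2$ be an integer.
The class $\cP(h,w)$ contains the instances, of any length, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The score is $r(x)=\sum_{t=1}^L\phi(x_{1:t})$ with $0\le\phi\le1$, and $|\phi(s)-\phi(s')|\le3e^{-m/w}$ whenever $s\sim_m s'$.
\item The generator $\pi_0$ supports every legal choice, and $\pi_0(x^*)\ge e^{-hL}$ for some optimal page $x^*$.
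\item Let $\mu(\cdot\mid s)$ be the law of the constraint state after $\pi_0$ adds $w$ items to $s$. Then $\mu(\cdot\mid s)\ge e^{-hw}\mu(\cdot\mid s')$ whenever $|s|=|s'|\le L-w$.
\end{enumerate}
\end{definition}

Property (i) allows arbitrary position-dependent interactions among $w$ consecutive items, as well as exponentially fading effects of all earlier items.
The update sees only complete-page scores and does not know $\phi$.

Suppose that $\pi_0$ is uniform on legal sets of size at most $e^h$.
Then (ii) holds, and (iii) says only that partial pages of equal length can reach the same constraint states in $w$ steps.
This is immediate for unconstrained pages with a separate pool at each position.
It holds with $w\ge2d+1$ if each pool offers organic and sponsored items and sponsored items must be separated by $d$ organic ones.
It also holds with $w\ge2d$ for permutations that move each item at most $d$ places from an upstream ranking.
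There the constraint state is the set of used items, and any feasible set $w$ positions later is reached by placing its missing items in upstream order.

\subsection{The length-free rate}

For a schedule fixed before the instance, the worst-case loss per position is
\[
\cE(\tau_0,\ldots,\tau_{K-1})=\sup_{\cP(h,w)}\frac{r^*-J(\pi_K)}{L}.
\]
We write $\cE_K(\tau)$ when all $K$ temperatures equal $\tau$.

\begin{theorem}[Length-free rate]\label{thm:main}
There is an absolute constant $C_0$ such that, whenever $hw\ge C_0$, for all $K\ge1$ and $\tau>0$,
\begin{align}
\cE_K(\tau)&=\Theta\Big(\min\Big\{1,\ \frac{h\tau}{K}+\frac{hw}{\log(2+\tau)}\Big\}\Big),\label{eq:fixed}\\
\inf_{\tau_0,\ldots,\tau_{K-1}}\cE&=\Theta\Big(\min\Big\{1,\ \frac{hw}{\log(2+K)}\Big\}\Big).\label{eq:best}
\end{align}
The implied constants are absolute, and the fixed temperature $\sqrt K$ attains~\eqref{eq:best}.
The upper bounds hold without the condition $hw\ge C_0$.
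\end{theorem}
The proof is in Appendix~\ref{app:main}.

For small $\varepsilon$, it follows that $\exp(\Theta(hw/\varepsilon))$ rounds are necessary and sufficient for loss $\varepsilon$ at all lengths.
Every fixed temperature leaves a positive worst-case loss, however many rounds are run, so the convergence in~\eqref{eq:old} is never uniform in $L$.
Moreover, \eqref{eq:old} improves as $\tau$ falls, whereas length-free convergence requires $\tau$ to grow.

\subsection{Properties of the update}

\paragraph{Soft updates follow an annealing path.}
At a fixed temperature, the per-position updates multiply to
\begin{equation}\label{eq:anneal}
\pi_k(x)\propto\pi_0(x)\exp\Big(\frac k\tau\,r(x)-\sum_{t<L}\rho_k(x_{1:t})\Big),
\end{equation}
where $\rho_k(s)=\sum_{j<k}\KL(\pi_j(\cdot\mid s)\|\pi_{j+1}(\cdot\mid s))$.
Without the penalties $\rho_k$, this is the Gibbs distribution at inverse temperature $k/\tau$.
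Their sum can be of order $L$, so it cannot be treated as a small error.
We show instead that each penalty is small and depends mainly on recent items.
The generator then forgets its distant past, its advantages are bounded independently of $L$, and the next penalty is again small and local.

\begin{proposition}[Length-free improvement]\label{prop:upper}
For every instance in $\cP(h,w)$, every fixed $\tau>1$ and every $K\ge1$,
\[
\frac{r^*-J(\pi_K)}{L}\le\frac{h\tau}{K}+\frac{315\,hw}{\log\tau}.
\]
If $\pi_0$ is uniform on each legal set, the greedily decoded page of $\pi_K$ satisfies the same bound.
\end{proposition}
The proof is in Appendix~\ref{app:upper}.
The last statement covers the decoding rule that Qiu et al.\ use for serving.

\paragraph{Overshoots suppress the best page.}
Consider a theme that scores $\beta$ above the generator's average and, once started, is repeated for about $z$ positions.
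Its advantage is about $\beta z$, so one update multiplies its weight by $e^{\beta z/\tau}$.
Run lengths can grow exponentially in $k/\tau$, so $z$ can far exceed $\tau$ once $k/\tau$ is of order $\log\tau$.
The theme then goes from negligible to dominant in one round.
A better item, whose log-weight grows only linearly, needs many rounds to catch up.
Before it does, another theme can overshoot.

\begin{proposition}[Stalling]\label{prop:lower}
There are absolute constants $c,C_0>0$ such that, if $hw\ge C_0$, every schedule satisfies
\[
\cE(\tau_0,\ldots,\tau_{K-1})\ge c\min\Big\{1,\frac{hw}{\log P}\Big\},
\]
where $P=2+\min\{K,\max_k\tau_k\}$.
\end{proposition}
The proof is in Appendix~\ref{app:lower}.
A fixed-point argument chooses the initial generator so that all overshoots occur at prescribed rounds.
The result includes the geometrically growing step sizes that give linear convergence at a fixed horizon~\cite{xiao,barua1}.

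\section{Ablations of the Update}\label{sec:ablations}

We examine two components of the exact update: soft targets, and completion of the entire page by the updated generator.

\subsection{Hard targets}

As $\tau\to0$, the target selects a candidate that maximizes $V_k(sa)$.
This is policy iteration.
It finds an optimal page in $L$ rounds, but it can remain far from optimal for most of them.

\begin{proposition}[Hard targets]\label{prop:hard}
For every $L\ge2$, there is an unconstrained instance in $\cP(\log4,2)$, with four candidates per position and uniform $\pi_0$, on which policy iteration satisfies $r^*-J(\pi_K)\ge(L-K-1)/28$ for all $K\ge1$.
\end{proposition}
The proof is in Appendix~\ref{app:hard}.
On these pages, hard targets need at least $L/2-1$ rounds to reach loss $1/56$ per position.
By Proposition~\ref{prop:upper}, soft targets reach it in a constant number of rounds.

\subsection{Limited refresh}\label{sec:refresh}

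In both lower bounds, a choice reacts to the generator's behavior far down the page.
\emph{Limited refresh} removes this dependence.
Given a budget of $K$ rounds, divide the page into consecutive blocks of $K$ positions, the last possibly shorter.
To score a candidate, let $\pi_k$ finish the candidate's block and let $\pi_0$ finish the page.
The rule still uses only complete-page scores, and it needs neither $h$ nor $w$.

\begin{proposition}[Limited refresh]\label{prop:refresh}
On every instance in $\cP(h,w)$, $K$ rounds of limited refresh with hard targets give $(r^*-J(\pi_K))/L\le16w/K$.
\end{proposition}
The proof is in Appendix~\ref{app:refresh}.
The exponential cost in Theorem~\ref{thm:main} is thus a property of the update, and the pages themselves do not require it.

\section{Conclusion}

On pages with local interactions, exact whole-page policy improvement reaches any loss per position in a number of rounds independent of the length.
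Its best uniform rate is $hw/\log K$, attained at a high temperature, while hard targets give no uniform rate.

These results concern exact updates and orders of growth.
Their constants are too large to select a temperature in practice.
Unrestricted permutations of a shared pool do not belong to $\cP(h,w)$ for fixed $h$ and $w$.
The instances in Proposition~\ref{prop:lower} have a nonuniform initial generator and a number of candidates that may grow with $K$.
We leave open the rate for a bounded number of candidates and for temperatures chosen after seeing the instance.

\appendix

\section{Proofs for Section~\ref{sec:method}}

\subsection{Basic identities}

For a function $f$ on partial pages, let $\|f\|$ be the least $D$ such that $|f(s)-f(s')|\le D$ whenever $|s|=|s'|$, and $|f(s)-f(s')|\le De^{-m/w}$ whenever $s\sim_m s'$.
This is a seminorm, and $\|\phi\|\le3$.
A generator $\pi$ has \emph{potential} $\psi$ if, for every completion $x$ of every $s$,
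\[
\pi(x\mid s)=\frac{\pi_0(x\mid s)}{\Xi(s)}\exp\Big(\sum_{t>|s|}\psi(x_{1:t})\Big),
\]
where $\Xi(s)$ is the normalizer.

At a fixed temperature, put $\eta=1/\tau$, $u_k=k\eta$ and $A_k(s,a)=V_k(sa)-V_k(s)$.
Define
\[
d_k(s)=\log\sum_a\pi_k(a\mid s)e^{\eta A_k(s,a)},\qquad \rho_k=\sum_{j<k}d_j,
\]
with $d_k=0$ on complete pages.
Since $A_k(s,\cdot)$ has mean zero under $\pi_k$, we have $d_k(s)=\KL(\pi_k(\cdot\mid s)\|\pi_{k+1}(\cdot\mid s))\ge0$.

\begin{lemma}[Annealing identity]\label{lem:anneal}
The generator $\pi_k$ has potential $u_k\phi-\rho_k$, and every page $x$ satisfies
\begin{equation}\label{eq:regret}
\eta\sum_{j<k}\big[r(x)-J(\pi_j)\big]=\log\frac{\pi_k(x)}{\pi_0(x)}+\sum_{t=0}^{L-1}\rho_k(x_{1:t}).
\end{equation}
\end{lemma}
\begin{proof}
Iterating~\eqref{eq:update} gives
\[
\log\frac{\pi_k(a\mid s)}{\pi_0(a\mid s)}=\eta\sum_{j<k}\big[V_j(sa)-V_j(s)\big]-\rho_k(s).
\]
Sum along a completion $x$ of $s$.
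The values telescope to $r(x)-V_j(s)$, and terms that depend only on $s$ enter the normalizer.
Taking $s$ empty gives~\eqref{eq:regret}.
\end{proof}

\begin{lemma}[Forgetting]\label{lem:forget}
On an instance in $\cP(h,w)$, let $\pi$ have potential $\psi$ with $\|\psi\|\le M$, where $M\ge h$.
Put $\theta=Mw$ and $\Gamma_m=2\theta e^{-m/w}$.
Let $F(s)$ be the expected score of the positions after $s$ under $\pi$.
If $s\sim_m s'$, the probabilities of any continuation after $s$ and after $s'$ are within a factor $e^{\Gamma_m}$.
Moreover, $\|F\|+3\le e^{12\theta}$.
\end{lemma}
\begin{proof}
Note that $\theta\ge w\ge2$.
If $s\sim_m s'$, the two partial pages have the same continuations, with the same probabilities under $\pi_0$.
The exponents differ by at most $\sum_{i\ge1}Me^{-(m+i)/w}\le\theta e^{-m/w}$.
This proves the first claim, and also $\Xi(s)\le e^\theta\Xi(s')$.

Now let $|s|=|s'|\le L-w$.
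The next $w$ items after $s$ equal $y$ with probability proportional to $\pi_0(y\mid s)W(sy)$, where
\[
W(sy)=\Xi(sy)\exp\sum_{i=1}^w\psi(sy_{1:i}).
\]
If $\sigma(sy)=\sigma(s'y')$, then $W(sy)\le e^{2\theta}W(s'y')$.
By (iii), the unnormalized masses of each constraint state from $s$ and from $s'$ are within a factor $e^{hw+2\theta}\le e^{3\theta}$.
The normalized masses are therefore within a factor $e^{6\theta}$.

Let $\Omega$ be the largest value of $|F(s)-F(s')|$ over $|s|=|s'|$.
Let $\omega_m$ be its largest value over $s\sim_m s'$, with $\omega_m=0$ for $m>L$.
We can couple the next $w$ items so that the constraint states agree on an event of probability $p=e^{-6\theta}$.
Hence $\Omega\le w+p\omega_0+(1-p)\Omega$; pairs with fewer than $w$ remaining positions satisfy this bound trivially.
Thus
\begin{equation}\label{eq:omega}
\Omega-\omega_0\le we^{6\theta}.
\end{equation}

If $s\sim_m s'$, couple the next $w$ items, or all remaining items if there are fewer, to be equal on an event of probability $p_m=e^{-\Gamma_m}$.
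This gives
\[
\omega_m\le p_m\big(3we^{-m/w}+\omega_{m+w}\big)+(1-p_m)(w+\Omega).
\]
Since $1-p_m\le\Gamma_m$,
\[
\Omega-\omega_m\ge e^{-\Gamma_m}(\Omega-\omega_{m+w})-4\theta we^{-m/w}.
\]
Iterate along $m,m+w,\ldots$ and use $\sum_{i\ge0}e^{-i}\le2$:
\[
\Omega-\omega_m\ge e^{-2\Gamma_m}\Omega-8\theta we^{-m/w}.
\]
At $m=0$, this and~\eqref{eq:omega} give $\Omega\le2we^{10\theta}$.
For general $m$, it gives
\[
\omega_m\le2\Gamma_m\Omega+8\theta we^{-m/w}\le9\theta^2e^{10\theta}e^{-m/w}.
\]
Finally, $9\theta^2+1\le e^{2\theta}$ for $\theta\ge2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Put $U=\log\tau/(105w)$.
If $U<h$, the claimed bound exceeds 1, so assume $U\ge h$.
We show by induction that, as long as $u_k\le U$,
\begin{equation}\label{eq:boot}
\max_s\rho_k(s)\le u_k/U\quad\text{and}\quad\|\rho_k\|\le u_k/U.
\end{equation}
This holds at $k=0$.
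If it holds at $k$, the potential of $\pi_k$ has seminorm at most $3U+1\le4U$.
Apply Lemma~\ref{lem:forget} with $\theta=4Uw$, and put $B=e^{12\theta}$, so that $\eta B\le1$.

We have $A_k(s,a)=\phi(sa)+F(sa)-F(s)$.
Over $a$, this has mean zero and range at most $B$, so $|A_k|\le B$.
For $s\sim_m s'$, we also have $|A_k(s,a)-A_k(s',a)|\le2Be^{-m/w}$, and the two next-item distributions have total variation distance at most $\Gamma_m$.
With $\chi(y)=e^y-1-y$,
\[
d_k(s)=\log\Big(1+\sum_a\pi_k(a\mid s)\,\chi\big(\eta A_k(s,a)\big)\Big).
\]
On $[-1,1]$, $0\le\chi(y)\le y^2$ and $|\chi'(y)|\le2|y|$.
Hence $0\le d_k\le\eta^2B^2$, and for $s\sim_m s'$,
\[
|d_k(s)-d_k(s')|\le(2\theta+4)\eta^2B^2e^{-m/w}.
\]
Since $(2\theta+4)\eta^2B^2\le\eta^2e^{26\theta}=\eta e^{-Uw}\le\eta/U$, the induction is complete.

Take $k=\min\{K,\lfloor U\tau\rfloor\}$ and $x=x^*$ in~\eqref{eq:regret}.
By (ii) and~\eqref{eq:boot},
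\[
\frac1{kL}\sum_{j<k}\big[r^*-J(\pi_j)\big]\le\frac h{u_k}+\frac1U\le\frac{h\tau}K+\frac{3h}U.
\]
Because $J(\pi_j)$ is nondecreasing, the same bound holds for the average over $j<K$ and for $\pi_K$.

If $\pi_0$ is uniform, the greedy page $x$ has $\pi_K(x)\ge\pi_0(x)$.
Then~\eqref{eq:regret} gives $r(x)\ge K^{-1}\sum_{j<K}J(\pi_j)$, which proves the last statement.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $v_0$ be a large absolute constant.
It is chosen so that the comparisons below between powers and exponentials of a number $y\ge v_0$ all hold.
Put $C_0=6\log(5e^{v_0})$ and
\[
q=\lfloor w/2\rfloor,\qquad H=hq/2,\qquad S=120,
\]
so that $H\ge hw/6\ge\log(5e^{v_0})$.
In this subsection,
\[
\eta_k=q/\tau_k,\qquad u_k=\sum_{j<k}\eta_j,\qquad v_k=v_0+u_k.
\]

\paragraph{The pages.}
The item types are a separator $\sep$, a premium type $\prm$, and themes $0,\ldots,n$.
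Each position has its own item of each type.
An item of type $i$ contributes $\phi_i$, where
\[
\phi_\sep=0,\qquad\phi_\prm=1,\qquad\phi_j=1-\tfrac\epsilon2(1+2^{-j}).
\]
We choose $n$ and $\epsilon\le1/3$ below.
The page consists of $L/q$ runs, each containing $q$ items of one type.
A run of theme $j$ may be followed only by theme $j$ or the separator.
Any type may start the page or follow a run of $\sep$ or $\prm$.
The all-premium page is optimal, with $r^*=L$.

Weights $z=(z_\prm,z_0,\ldots,z_n)$ define a transition matrix $\Pi(z)$ on types.
Write
\[
Z=\sum_{j=0}^nz_j,\qquad N=z_\prm+Z,\qquad\Sigma=\sum_{j=0}^nz_j(1+z_j).
\]
After $\sep$ or $\prm$, and at the start, the separator has probability $S/(S+N)$ and any other type $i$ has probability $z_i/(S+N)$.
Theme $j$ is repeated with probability $z_j/(1+z_j)$.
Define
\begin{equation}\label{eq:gain}
g=\frac{z_\prm+\sum_j\phi_jz_j(1+z_j)}{S+N+\Sigma},
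\end{equation}
and let $b_\sep=0$, $b_\prm=1$ and $b_j=(1+z_j)(\phi_j-g)$.
Substitution shows that
\begin{equation}\label{eq:poisson}
\sum_{i\ne\sep}z_ib_i=g(S+N),\qquad b+g\mathbf1=\phi+\Pi(z)b.
\end{equation}

The initial generator is $\Pi(\zeta)$ for weights $\zeta$ chosen below.
Define $z(0)=\zeta$ and
\begin{equation}\label{eq:dyn}
\begin{aligned}
z_\prm(k+1)&=z_\prm(k)\,e^{\eta_k},\\
z_j(k+1)&=z_j(k)\exp\big(\eta_k(\phi_j-g_k)(1+z_j(k))\big),
\end{aligned}
\end{equation}
where $g_k,Z_k,N_k,\Sigma_k$ are evaluated at $z(k)$.

\begin{lemma}[Long pages]\label{lem:limit}
If all weights in $\zeta$ are positive, then $J(\pi_k)/L\to g_k$ as $L\to\infty$, for every $k\le K$.
In particular, $g_k$ is nondecreasing in $k$.
\end{lemma}
\begin{proof}
The choice of a run under $\pi_k$ depends only on the previous type and the number $\ell$ of remaining runs.
Call its transition matrix $\Pi_{k,\ell}$.
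We show by induction on $k$ that $\Pi_{k,\ell}\to\Pi(z(k))$ as $\ell\to\infty$; the case $k=0$ holds by definition.

Let $q\nu_\ell(i)$ be the expected score of a run of type $i$ together with the $\ell$ runs that remain after it.
Then $\nu_\ell=\phi+\Pi_{k,\ell}\nu_{\ell-1}$.
By~\eqref{eq:poisson}, the vector $e_\ell=\nu_\ell-\ell g_k\mathbf1-b$ satisfies
\[
e_\ell=\Pi_{k,\ell}e_{\ell-1}+\big(\Pi_{k,\ell}-\Pi(z(k))\big)b.
\]
The last term tends to zero, so $e_\ell=o(\ell)$ and $J(\pi_k)/L\to g_k$.
The separator column of $\Pi(z(k))$ is positive.
For large $\ell$, the matrices $\Pi_{k,\ell}$ therefore contract the range of a vector by a fixed factor below one, and the range of $e_\ell$ tends to zero.
Update~\eqref{eq:update} reweights type $i$ by $e^{\eta_k\nu_{\ell-1}(i)}$.
In the limit it reweights by $e^{\eta_kb_i}$, which is~\eqref{eq:dyn}.
\end{proof}

\paragraph{The overshoot rounds.}
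Call round $k$ \emph{active} if $\eta_k\ge1/P$.
By the definition of $P$, the steps $\eta_k$ of the inactive rounds sum to at most 1.
Set $k_0=-1$ and $Y_0=v_0+20\log P$.
For $j\ge1$, let $k_j$ be the first active round $k$ with $k_{j-1}<k<K$ and $v_{k+1}\ge Y_{j-1}$, and put
\[
y_j=v_{k_j},\qquad Y_j=y_j^2\,v_{k_j+1}.
\]
Let $n\ge0$ be the number of rounds found in this way, and put $k_{n+1}=K$ and $y_{n+1}=v_K$.

Every active round strictly between $k_{j-1}$ and $k_j$ ends below $Y_{j-1}$, and $v_{k_{j-1}+1}\le Y_{j-1}$.
Hence
\begin{equation}\label{eq:yup}
y_j\le Y_{j-1}+1\qquad(1\le j\le n+1).
\end{equation}
The sequences $y_j$ and $Y_j$ are nondecreasing, and $y_{j+1}\ge v_{k_j+1}\ge Y_{j-1}$.
For indices at most $n$, this gives
\begin{equation}\label{eq:ylow}
y_2\ge20\log P,\qquad y_{j+2}\ge y_j^3,\qquad 2^{j+2}\le y_j^{1/3}.
\end{equation}
The last inequality follows from the second and $y_1\ge v_0$.

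Define
\[
\epsilon=\min\Big\{\frac13,\frac H{y_1}\Big\},\qquad\beta_j=\frac{\epsilon}{2^{j+2}},\qquad T_j=\frac{3Y_j}{\beta_j\eta_{k_j}}.
\]
Then $\phi_j-\phi_{j-1}=2\beta_j$, $\epsilon\ge1/y_1$, and $\beta_j\ge y_1^{-1}y_j^{-1/3}\ge y_j^{-2}$.
We also have $1/\eta_{k_j}\le\min\{P,e^{y_j/20}\}$, because $\eta_{k_j}<1$ implies $y_j\ge Y_0-1\ge20\log P$.
Since $T_j=3y_j^2(1+y_j/\eta_{k_j})/\beta_j$,
\begin{equation}\label{eq:T}
1\le T_j\le6y_j^5\min\{P,e^{y_j/20}\}\le e^{y_j/10}.
\end{equation}

\paragraph{The initial weights.}
Fix $\zeta_0=e^{v_0}$.
On the box $\zeta_\prm\in[0,e^{-H}]$, $\zeta_1,\ldots,\zeta_n\in[0,e^{v_0}]$, define the continuous functions
\[
f_\prm(\zeta)=1-\max_{k\le K}\frac{z_\prm(k)}{Z_k},\qquad f_j(\zeta)=T_j-z_j(k_j).
\]
By Brouwer's theorem, the map that projects $\zeta+f(\zeta)$ onto the box has a fixed point.
We take this point as $\zeta$.
Since $f_i>0$ whenever $\zeta_i=0$, all its weights are positive.
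Thus every $f_i(\zeta)$ is nonnegative, and it is zero unless $\zeta_i$ is at its upper limit.
In particular,
\begin{equation}\label{eq:fp}
Z_k\ge N_k/2\ge z_\prm(k),\qquad z_j(k_j)\le T_j.
\end{equation}

At round 0, $S+Z_0\le\Sigma_0$, so~\eqref{eq:gain} gives $g_0\ge\phi_0/2\ge1/3$.
By Lemma~\ref{lem:limit}, $g_k\ge1/3$ for all $k$.
Jensen's inequality and~\eqref{eq:poisson} give
\begin{equation}\label{eq:N}
N_{k+1}\ge N_ke^{\eta_kg_k(1+S/N_k)},\quad\text{so}\quad N_k\ge e^{v_k/3}.
\end{equation}

\paragraph{Each theme is small at its round.}
We prove the following statements for $j=n,n-1,\ldots,1$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $z_i(k_j)\le T_j$ for all themes $i\ge j$;
\item $\sum_{i\ge j+3}z_i(k)\le1$ and $\Sigma_k\ge N_k^2/(5(j+3))$ for all $k\le k_j$;
\item $g_k\le\phi_j-\beta_j$ for all $k\le k_j$.
\end{enumerate}
Assume them for all indices above $j$.
For each $i>j$, statement (c) and~\eqref{eq:dyn} show that $z_i(k)$ increases up to round $k_i$, and that
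\begin{equation}\label{eq:back}
z_i(k)\le T_ie^{-\beta_i(y_i-v_k)}\qquad(k\le k_i).
\end{equation}

For (a), the case $i=j$ is~\eqref{eq:fp}.
For $i>j$, statement (c) at $j+1$ gives $\phi_i-g_{k_j}\ge\beta_{j+1}=\beta_j/2$.
If $z_i(k_j)>T_j$, then by~\eqref{eq:yup} and~\eqref{eq:T},
\[
z_i(k_{j+1})\ge z_i(k_j+1)\ge e^{3Y_j/2}>T_{j+1}.
\]
This contradicts (a) at $j+1$.

For (b), let $i\ge j+3$.
By~\eqref{eq:ylow}, each of $y_1$, $y_j$ and $20\log P$ is at most $y_{j+1}\le y_i^{1/3}$.
Hence $\beta_i\ge y_i^{-2/3}$ and $y_i-y_j\ge y_i/2$.
For $k\le k_j$, \eqref{eq:T} and~\eqref{eq:back} give
\[
z_i(k)\le6y_i^5\exp\big(y_i^{1/3}/20-y_i^{1/3}/2\big)\le1/y_i\le2^{-i}.
\]
These weights sum to at most 1.
The other themes, at most $j+3$ in number, have total weight at least $N_k/2-1$.
The Cauchy--Schwarz inequality gives the bound on $\Sigma_k$.

For (c), evaluate all quantities at round $k_j$.
Statements (a) and (b) give $\sum_{i\ge j}z_i(1+z_i)\le8T_j^2\le8N$.
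By~\eqref{eq:gain},
\[
g_{k_j}-\phi_{j-1}\le\frac{9N}{\Sigma}\le45(j+3)e^{-y_j/3}\le y_j^{-2}\le\beta_j.
\]
Since $\phi_{j-1}+\beta_j=\phi_j-\beta_j$ and $g_k$ is nondecreasing, (c) follows.

\paragraph{Each theme overshoots.}
Suppose that $\zeta_j=e^{v_0}$ for some $j\ge1$.
Then $z_j(0)\ge z_i(0)$ for every theme $i<j$.
By~\eqref{eq:dyn}, this order persists through round $k_j$, since $\phi_j-g_k$ is positive and exceeds $\phi_i-g_k$.
With (a) and (b), we obtain
\[
Z_{k_j}\le(j+3)T_j+1<\tfrac12e^{y_j/3},
\]
which contradicts~\eqref{eq:fp} and~\eqref{eq:N}.
Thus $\zeta_j$ is below its upper limit, and $z_j(k_j)=T_j$.
By (c),
\begin{equation}\label{eq:shock}
N_{k_j+1}\ge z_j(k_j+1)\ge e^{\eta_{k_j}\beta_jT_j}=e^{3Y_j}.
\end{equation}

\paragraph{The premium weight is at its upper limit.}
We show that $N_k>2z_\prm(k)$ for every $k\le K$.
For $j\ge1$ and $k_j<k\le k_{j+1}$, we have $N_k\ge e^{3Y_j}$ by~\eqref{eq:shock}, while $z_\prm(k)\le e^{Y_j+1}$ by~\eqref{eq:yup}.

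For $k\le k_1$, we have $\Sigma_k\ge N_k^2/20$.
This follows from (b), or directly from~\eqref{eq:fp} if $n=0$.
By~\eqref{eq:gain},
\[
1-g_k\le\epsilon+\frac{S+N_k}{\Sigma_k}\le\epsilon+\frac{40}{N_k}.
\]
Since $g_kS\ge40$, it follows that $g_k(1+S/N_k)\ge1-\epsilon$.
Using~\eqref{eq:N} and $\epsilon u_k\le\epsilon y_1\le H$,
\[
N_k\ge e^{v_0+(1-\epsilon)u_k}\ge e^{v_0}e^{u_k-H}>2z_\prm(k).
\]
Thus $f_\prm(\zeta)>0$, and so $\zeta_\prm=e^{-H}$.

\paragraph{Membership in the class.}
Take the position and the last type as the constraint state.
This state determines $\phi$, so (i) holds.
By (b) at $j=1$, or trivially if $n=0$, the total initial weight $D=S+N_0$ is at most $5e^{v_0}\le e^H$.
The all-premium page has probability $(e^{-H}/D)^{L/q}\ge e^{-hL}$, which is (ii).

Any $w$ consecutive positions contain at least two starts of runs.
After every type, $\pi_0$ chooses the separator with probability at least $1/D$.
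With $\zeta_\sep=S$, the last type after $w$ more positions therefore equals $i$ with probability between $\zeta_i/D^2$ and $\zeta_i$, from every partial page.
Since $D^2\le e^{hw}$, (iii) holds.

\paragraph{The loss.}
At round $K$, we have $\Sigma_K\ge Z_K^2/(n+1)$ and $n+1\le v_K$.
By~\eqref{eq:gain}, \eqref{eq:fp} and~\eqref{eq:N},
\[
g_K-\phi_n\le\frac{z_\prm(K)}{\Sigma_K}\le2v_Ke^{-v_K/3}\le\frac1{4v_K}\le\frac\epsilon4.
\]
Since $\phi_n\le1-\epsilon/2$, Lemma~\ref{lem:limit} gives $\cE\ge1-g_K\ge\epsilon/4$.
Finally, $H\ge hw/6$ and $y_1\le v_0+1+20\log P$, so $\epsilon/4\ge c\min\{1,hw/\log P\}$ for an absolute $c>0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The loss never exceeds 1, which gives the upper bound in~\eqref{eq:fixed} for $\tau\le2$.
For $\tau>2$, use Proposition~\ref{prop:upper} and $\log(2+\tau)\le2\log\tau$.
Taking $\tau=\sqrt K$ gives the upper bound in~\eqref{eq:best}.
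Proposition~\ref{prop:lower} gives the lower bound in~\eqref{eq:best} and the logarithmic term in~\eqref{eq:fixed}.

For the remaining term, give every position two items with scores 0 and $\Delta=\min\{1,h\tau/(2K)\}$, without interactions or constraints.
Let $\pi_0$ choose the better item with probability $e^{-h}$.
This instance is in $\cP(h,w)$.
After $K$ rounds, the odds of the better item are
\[
\frac{e^{K\Delta/\tau}}{e^h-1}\le\frac{e^{h/2}}{e^h-1}\le1,
\]
so the loss is at least $\Delta/2$.
The larger of the two lower bounds gives~\eqref{eq:fixed}.
\end{proof}

\section{Proofs for Section~\ref{sec:ablations}}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\begin{proof}
The types are $\mathsf A_0,\mathsf A_1,\mathsf G,\mathsf X$, with subscripts of $\mathsf A$ read modulo 2.
Put $\gamma_\ell=2-\ell/L$, and define $S_\ell$ by $S_0=0$ and $S_\ell-S_{\ell-1}=\gamma_\ell$ for $\ell\ge0$.
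When $\ell$ positions remain, the next item scores as follows.
\begin{itemize}[leftmargin=*]
\item Placing $\mathsf G$ after $\mathsf G$ or $\mathsf A_\ell$ scores $\gamma_\ell$.
\item Repeating $\mathsf A_0$ or $\mathsf A_1$ scores 0.
\item Every other transition among $\mathsf A_0,\mathsf A_1,\mathsf G$ scores $-3$.
\item Placing $\mathsf X$ scores the amount that makes the four scores after $\mathsf A_0$, $\mathsf A_1$ and $\mathsf G$ sum to $-10$, $-18$ and $-30$, respectively.
\end{itemize}
As predecessors, $\mathsf X$ and the empty page act like $\mathsf A_1$.
Placing $\mathsf X$ scores between $-26$ and $-4$, so it is always worse than placing $\mathsf A_1$.
All scores lie in $[-26,2]$, and rescaling them to $[0,1]$ gives an instance in $\cP(\log4,2)$.

We claim that, with $\ell\ge1$ positions left, the remaining unscaled score under $\pi_k$ is
\[
\begin{array}{ll}
(S_\ell,\,S_\ell,\,S_{\ell-1})\text{ after }(\mathsf G,\mathsf A_\ell,\mathsf A_{\ell-1}),&\ell\le k,\\[2pt]
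(S_{k-1}-3,\,S_k,\,S_{k-1})\text{ after }(\mathsf G,\mathsf A_k,\mathsf A_{k-1}),&\ell>k.
\end{array}
\]
For $k=0$, the prescribed sums give these values up to an additive term that depends only on $\ell$.
Such a term does not affect the next generator.

Assume the claim for $k$.
When $\ell\le k+1$, the first line shows that $\pi_{k+1}$ places $\mathsf G$ after $\mathsf G$ and after $\mathsf A_\ell$, and repeats $\mathsf A_{\ell-1}$.
At $\ell=1$, the same choices follow from the immediate scores.
When $\ell>k+1$, placing $\mathsf G$ is worth at most
\[
\gamma_\ell+S_{k-1}-3<S_k-3<S_{k-1}.
\]
So $\pi_{k+1}$ repeats both $\mathsf A_0$ and $\mathsf A_1$, and places $\mathsf A_k$ after $\mathsf G$.
Evaluating these choices gives the claim for $k+1$.

Thus $J(\pi_K)\le S_K$ for $1\le K<L$, while $r^*\ge S_{L-1}$.
Since $\gamma_\ell\ge1$, the gap is at least $L-K-1$ before division by 28.
For $K\ge L$, the bound is trivial.
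\end{proof}

\subsection{Proof of Proposition~\ref{prop:refresh}}\label{app:refresh}

\begin{proof}
Within a block, the rule is policy iteration with terminal score $V_0$.
By induction, $\pi_k$ is optimal for this problem when at most $k$ positions of the block remain.
Hence, from any $s$ that ends at a block boundary, $\pi_K$ fills the next block with a sequence $y$ that maximizes $V_0(sy)$.
If $L\le K$, the page is optimal.

Otherwise, we compare each block with the same positions of $x^*$.
A block of at most $2w$ positions loses at most $2w$.
For a longer block, (iii) provides a legal alternative $y'$ in three parts.
Its first $w$ items reach the constraint state of $x^*$ at that position, its middle items copy $x^*$, and its last $w$ items reach $\sigma(sy)$.
By (i), the block score of $y'$ falls below that of $x^*$ by at most
\[
2w+\sum_{m\ge1}3e^{-m/w}\le5w.
\]

The generator $\pi_0$ continues $sy$ and $sy'$ with the same law, so their expected remaining scores differ by at most $3w$.
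Since $V_0(sy)\ge V_0(sy')$, the block score of $y$ falls below that of $x^*$ by at most $8w$.
There are at most $2L/K$ blocks, which gives the bound.
\end{proof}

\end{document}
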